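# The Worst-Case Memory–Horizon Trade-off of Backup Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backup control barrier function (bCBF) certifies a state by predicting its trajectory under a backup controller. Stored safe sets allow this prediction to be shortened. We determine how much must be stored in the worst case, up to factors depending only on the state dimension $n$, for 1-Lipschitz backup dynamics with a safe set inside a fixed cube. The task is to certify, with horizon $T$, every state that is recoverable with robustness margin $\varepsilon$. For $n\ge3$ and $1\le T\le c\varepsilon^{-n}$, the optimal number of stored balls has order $\varepsilon^{-n}T^{-1/n}$. For $n\ge4$, this is also the optimal number of bits for deterministic certifiers that inspect one predicted trajectory, whatever they store. An online rule attains the bound by storing balls only near the walls of a coarse grid, and an always feasible quadratic program preserves safety during its growth. The resulting terminal set need not be invariant. For $n\ge3$, invariant unions require at least order $\varepsilon^{-n}$ balls throughout the same range of horizons. In the plane, $O(\varepsilon^{-2}T^{-1}\log(2/\varepsilon))$ balls suffice.

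## I. Introduction

A safety filter must keep a system within its state constraints using limited control authority. Control barrier functions [1] reduce this task to a constraint on the current input, but valid barrier functions are hard to find when inputs are bounded.

Backup control barrier functions (bCBFs) [2], [3] replace this search by prediction. A state is accepted if a backup controller takes it safely to a known invariant set within a horizon $T$. Slow recoveries then require long predictions. Uzun and Daş [4] shorten the prediction by storing certified balls along backup trajectories and adding them to the terminal set. They leave open how to bound the number of balls and how to guarantee that the search for new balls succeeds. Both problems are part of a more basic question: how much memory does a given horizon require?

Backup-based filters are compared in [5], and stored certificates also underlie funnel trees [6] and learning predictive control [7]. Grid abstractions are complete for robust specifications [8], at the price of order $\varepsilon^{-n}$ cells for margin $\varepsilon$. Mallada and coauthors replace invariance by recurrence, which lets trajectories leave a set provided they return in bounded time [9]–[11]. We use this idea. It has also been combined with backup prediction to enforce liveness [12]. The complexity bounds in [9], [11], [13] count counterexamples or trajectory samples. These works do not give matching bounds on retained memory as a function of the horizon.

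One might expect a horizon $T$ to reduce the memory of a grid by a factor $T$, since a trajectory needs a checkpoint only once per horizon. We show that in dimension three and higher the worst-case factor is $T^{1/n}$. For 1-Lipschitz backup dynamics with safe set in $[-1,1]^n$, margin $\varepsilon$, and $1\le T\le c\varepsilon^{-n}$, we prove the following.

1. An online rule certifies every requested state that is recoverable with margin $\varepsilon$, and never holds more than $C\varepsilon^{-n}T^{-1/n}$ balls. This answers both questions of [4] for a relaxed terminal condition. A feasible quadratic program (QP) maintains safety during growth.
2. For $n\ge3$, no union of safe balls achieves a smaller order in the worst case. If the union must be forward invariant, as in [4], then $c\varepsilon^{-n}$ balls can be necessary for every such $T$.
3. For $n\ge4$, every deterministic certifier that inspects one predicted trajectory needs $c\varepsilon^{-n}T^{-1/n}$ bits in the worst case. This covers value tables, polynomials, neural networks and all other finite encodings.

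The lower bounds hold even when the safe set and the base set are two fixed balls. The upper bound uses grid separators, as in nested dissection [14]. The lower bounds use acyclic graphs whose long paths survive deletions, a notion due to Erdős, Graham and Szemerédi [15]. We realize such graphs by flows, drawing on thick graph embeddings [16] and the horseshoe construction [17].

Section II defines the problem. Sections III and IV give the terminal set and the filter. Section V proves optimality, Section VI treats planar systems, and Section VII discusses what remains open.

## II. Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$, the closed ball is $B(x,r)$, and the coordinate vectors are $\mathbf e_1,\dots,\mathbf e_n$. For $x=(x',x_n)$, we call $x'$ the horizontal part and $x_n$ the height. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. We write $X\asymp Y$ if $cY\le X\le CY$. A *$\delta$-trajectory* of a field $F$ is a locally absolutely continuous curve on $[0,\infty)$ with $|\dot y-F(y)|\le\delta$ almost everywhere.

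### A. Backup Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
with $f,g$ of class $C^1$ and $\mathcal U$ a compact convex polytope. A $C^1$ backup controller $\mathbf k_{\rm b}:\mathbb R^n\to\mathcal U$ gives the field $f_{\rm b}=f+g\mathbf k_{\rm b}$. Its flow is $\varphi_{\rm b}$, with sensitivity $\Phi_{\rm b}=\partial_x\varphi_{\rm b}$. The safe set is $\mathcal C_{\rm S}=\{\min_i h_i\ge0\}$ for finitely many $C^1$ functions $h_i$, and the base set is $S_0=\{b_0\ge0\}$ for a $C^1$ function $b_0$. Their interiors are assumed to be given by the strict inequalities.

**Definition 1.** The triple $(f_{\rm b},\mathcal C_{\rm S},S_0)$ is a *backup system* if $f_{\rm b}$ is 1-Lipschitz, $\mathcal C_{\rm S}\subseteq[-1,1]^n$, $\emptyset\ne S_0\subseteq\operatorname{int}\mathcal C_{\rm S}$, and, for some $\varepsilon_0>0$ and $\lambda_0\ge0$,
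$$\nabla b_0\,f_{\rm b}\ge-\lambda_0|b_0|\quad\text{wherever }|b_0|<\varepsilon_0.\tag{2}$$

The first two conditions fix the units of time and length. Condition (2), taken from [4], makes $S_0$ forward invariant.

The *rollout* of $x$ is its backup trajectory on $[0,T]$.

**Definition 2.** The *operating set* $\mathcal O_T(\mathcal R)$ of a closed set $\mathcal R$ consists of the states whose rollout lies in $\mathcal C_{\rm S}$ and meets $\mathcal R$.

For forward invariant $\mathcal R$, meeting $\mathcal R$ is equivalent to the usual condition $\varphi_{\rm b}(T,x)\in\mathcal R$.

### B. Recoverable States and Memory

Throughout, $0<\varepsilon\le1$ and $T\ge1$.

**Definition 3.** The *$\varepsilon$-recoverable set* $\mathcal K_\varepsilon$ consists of the states $x$ such that every $\varepsilon$-trajectory $y$ of $f_{\rm b}$ from $x$ has a time $t^*$ with
$$B(y(t^*),\varepsilon)\subseteq S_0,\qquad B(y(t),\varepsilon)\subseteq\mathcal C_{\rm S}\quad\forall t\le t^*.$$

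No bound on $t^*$ is assumed. The perturbations only specify which states must be certified. The plant (1) is undisturbed.

**Definition 4.** A union $\mathcal R$ of $S_0$ and finitely many balls of arbitrary radii is *sufficient* if $\mathcal K_\varepsilon\subseteq\mathcal O_T(\mathcal R)$ and every backup trajectory from $\mathcal R$ stays in $\mathcal C_{\rm S}$. The supremum over backup systems of the least number of balls in a sufficient set is $N_{\rm ball}(\varepsilon,T)$. Requiring also that $\mathcal R$ be forward invariant defines $N_{\rm inv}(\varepsilon,T)$.

The next definition removes all restrictions on the representation.

**Definition 5.** Fix $\mathcal C_{\rm S}$, $S_0$, $\varepsilon$ and $T$. A *certifier with $b$ bits* assigns a word in $\{0,1\}^b$ to each admissible $f_{\rm b}$. It then accepts or rejects a state as a deterministic function of this word, the rollout, and the restriction of $f_{\rm b}$ to the $\varepsilon$-neighborhood of the rollout. It must accept all of $\mathcal K_\varepsilon$ and reject every state whose backup trajectory ever leaves $\mathcal C_{\rm S}$. The supremum over $(\mathcal C_{\rm S},S_0)$ of the least possible $b$ is $N_{\rm bit}(\varepsilon,T)$.

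Computation is unrestricted, and the available information determines $\Phi_{\rm b}$ along the rollout.

## III. Sparse Terminal Sets

A robustly recoverable trajectory cannot stay long in a small cube, because it would nearly close up into a loop. It is therefore enough to store balls near the walls of a partition into cubes.

### A. Nodes and Certificates

Set $r=\varepsilon/24$ and $k=\lfloor T^{1/n}\rfloor$. The *nodes* are the points of $(r/\sqrt n)\mathbb Z^n$, so every state is within $r/2$ of a node. The *walls* are
$$\mathcal W=\{x:\ x_i\in(kr/\sqrt n)\mathbb Z\text{ for some }i\}.$$
The components of their complement are *cells*, each containing $(k-1)^n$ nodes. A *wall node* is a node within $4r$ of $\mathcal W$.

A node $\xi$ is *terminal* if $B(\xi,r)\subseteq S_0$. Every other node has a *step*, which is its backup trajectory on $[0,\vartheta_\xi]$. For a wall node, $\vartheta_\xi=1$. Otherwise, $\vartheta_\xi$ is the smaller of $1$ and the first time the trajectory meets $\mathcal W$. The *successors* of $\xi$ are the nodes within $4r$ of the end of its step. Terminal nodes have no successors.

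A node is *clear* if the closed $3r$-neighborhood of its step lies in $\mathcal C_{\rm S}$. The *good* nodes form the smallest set containing the terminal nodes and every clear node whose successors are all good. Good nodes lie in $[-1,1]^n$, and no path of successors among them repeats a node.

**Lemma 1.** *Every node within $r$ of $\mathcal K_\varepsilon$ is good.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\xi$ be good and nonterminal, and let $x\in B(\xi,r)$. The backup trajectory of $x$ stays in $\operatorname{int}\mathcal C_{\rm S}$ and reaches $S_0$. At some time $t\in(0,T]$, it is within $r/2$ of a terminal node or wall node reachable from $\xi$. If $\xi$ is a wall node, one can take $t\ge1$.*

*Proof.* By Grönwall's inequality, the trajectory follows the step of $\xi$ within distance $r\exp(1)<3r$. It is therefore in $\operatorname{int}\mathcal C_{\rm S}$ during this step, and a nearest node at time $\vartheta_\xi$ is a successor of $\xi$. Repeating this argument gives a path of good nodes that ends at a terminal node.

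Suppose two consecutive nodes of the path are not wall nodes. The step between them misses $\mathcal W$, and so does the segment of length at most $4r$ from its end to the second node. The two nodes thus lie in the same cell. Since nodes do not repeat, a terminal node or wall node occurs after at most $1+(k-1)^n\le T$ steps. Each step lasts at most $1$, and that of a wall node lasts exactly $1$. ∎

### B. Online Growth

A *family* $\mathcal A$ is a set of good nonterminal wall nodes that contains every nonterminal wall node reachable from its members. Its terminal set is
$$\mathcal R_{\mathcal A}=S_0\cup\bigcup_{\xi\in\mathcal A}B(\xi,r).$$

The *wall rule* starts from $\mathcal A=\emptyset$ and receives *demands*, which are arbitrary states, such as those along a nominal motion. For each demand it selects a nearest node $\xi$. If $\xi$ is good, it appends all nonterminal wall nodes reachable from $\xi$, including $\xi$ if applicable.

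Goodness is decided by a finite graph search. The search stops at stored and terminal nodes, and it fails on a cycle or a node that is not clear. From a given node, the nodes met before the next wall nodes lie in at most $C$ cells. A successful search that appends $j$ balls thus integrates at most $C(j+1)T$ steps. Our memory bounds count what is retained between searches.

**Theorem 1.** *For every backup system and every sequence of demands, the wall rule maintains the following properties.*

*(i) The family has at most $C(\varepsilon^{-n}T^{-1/n}+\varepsilon^{1-n})$ members and can be encoded in that many bits.*

*(ii) The set $\mathcal O_T(\mathcal R_{\mathcal A})$ is forward invariant under $\mathbf k_{\rm b}$. Backup trajectories from it stay in $\mathcal C_{\rm S}$ and reach $S_0$.*

*(iii) Every past demand in $\mathcal K_\varepsilon$ has a rollout that lies in $\operatorname{int}\mathcal C_{\rm S}$ and meets the interior of $S_0$ or of a stored ball.*

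*Moreover, the family of all good nonterminal wall nodes is sufficient, and $\mathcal K_\varepsilon\subseteq\mathcal O_T(S_0)$ if $T\ge C\varepsilon^{-n}$.*

*Proof.* At most $C(1+1/(k\varepsilon))$ wall hyperplanes pass within $4r$ of $[-1,1]^n$. Each is within $4r$ of at most $C\varepsilon^{1-n}$ nodes of this cube. One bit per wall node gives (i).

By Lemma 2, a trajectory from a stored ball stays safe, reaches $S_0$, and returns to $\mathcal R_{\mathcal A}$ after a time in $[1,T]$. This gives (ii). Lemmas 1 and 2 give (iii) and the sufficiency claim. Finally, a path of good nodes has at most $C\varepsilon^{-n}$ steps. ∎

## IV. Continuous-Time Safety Filter

We adapt the QP of [4] so that the rollout may meet the terminal set at any time. Let $\beta_0=b_0$, and let $\beta_\xi(x)=(r^2-|x-\xi|^2)/r$ for $\xi\in\mathcal A$. The index $a$ ranges over the base set and the stored balls. With $x_\tau=\varphi_{\rm b}(\tau,x)$, define
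$$H_{\mathcal A}(x)=\max_{a,\ \tau\in[0,T]}\beta_a(x_\tau),\qquad m_{\mathcal A}(x)=\min\Big\{H_{\mathcal A}(x),\min_{i,\ \tau\in[0,T]}h_i(x_\tau)\Big\}.$$
Then $\mathcal O_T(\mathcal R_{\mathcal A})=\{m_{\mathcal A}\ge0\}$, and the demands in Theorem 1(iii) have positive margin.

Fix $\alpha>0$, $\rho\ge0$ and a continuous nominal controller $\mathbf k_{\rm p}$. Writing $v=g(x)(u-\mathbf k_{\rm b}(x))$, the filter is
$$\begin{aligned}
\min_{u\in\mathcal U}\quad&|u-\mathbf k_{\rm p}(t,x)|^2\\
\text{s.t.}\quad&\nabla h_i(x_\tau)\Phi_{\rm b}(\tau,x)v\ge-\alpha\,h_i(x_\tau)^+,\\
&\nabla\beta_a(x_\tau)\Phi_{\rm b}(\tau,x)v\ge-\alpha H_{\mathcal A}(x)^+-\rho\big(H_{\mathcal A}(x)-\beta_a(x_\tau)\big),
\end{aligned}\tag{3}$$
for all $i$, $a$ and $\tau\in[0,T]$, where $s^+=\max\{s,0\}$.

**Theorem 2.** *For every backup system and family, (3) is feasible at every state. From every state with $m_{\mathcal A}>0$, the closed loop has a solution. Every maximal solution from such a state exists for all future time and satisfies $m_{\mathcal A}>0$, so it stays in $\mathcal C_{\rm S}$. These claims persist when the wall rule grows the family along the solution.*

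*Proof.* See Appendix B. ∎

## V. Optimality of the Memory Bound

We construct systems in which every small set of checkpoints is avoided for time $T$ by some recoverable trajectory. We first find a graph with this property, and then a flow that realizes all of its paths.

### A. Long Paths in a One-Way Grid

The *one-way grid* on $\mathbb Z^n$ has the edges
$$v\to v+\sigma_i(v)\mathbf e_i,\qquad \sigma_i(v)=(-1)^{v_{i+1}}\ \ (i<n),\qquad\sigma_n=1.$$
It is acyclic: along a closed walk, $v_n$ is monotone and hence constant, then so is $v_{n-1}$, and so on. A *block* of side $K$ is a cube of $K^n$ lattice points. It contains $nK^{n-1}$ axis-parallel *lines* of $K$ points each.

**Lemma 3.** *There are $c_1\in(0,1)$ and $K_0$, depending only on $n$, with the following property. If $K\ge K_0$ and at most $c_1K^{n-1}$ lines of a block are marked, then the block contains a directed path with at least $c_1K^n$ edges, all on unmarked lines.*

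*Proof.* See Appendix C. ∎

### B. From Graphs to Flows

A *layered graph* is a locally finite acyclic directed graph drawn in $\mathbb R^n$, invariant under translations by $2\mathbb Z^n$, with no isolated vertices. Its vertices have integer heights. Each edge is a horizontal segment or an upward unit segment, and distinct edges meet only at common endpoints. The one-way grid is an example.

For an edge $e$ and a vertex $w$, define the *thickened edge* and the *box*
$$\bar e=e+[-\tfrac14,\tfrac14]\mathbf e_n,\qquad Z_w=\{x:\ |x'-w'|\le\eta,\ |x_n-w_n|\le\tfrac1{10}\}.$$

**Lemma 4.** *Let $n\ge3$, let $D$ be a layered graph, and let $\eta>0$ be sufficiently small. There are $\Lambda_0$ and $\delta_0\in(0,1/10]$ such that every finite subgraph $D_0$ admits a smooth field $F$, with $|F|,\|DF\|\le\Lambda_0$, satisfying the following.*

*(a) $F=\mathbf e_n$ outside the boxes and the $\eta$-neighborhoods of the thickened horizontal edges of $D_0$.*

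*(b) For every directed path $e_1,\dots,e_N$ in $D_0$, some trajectory segment of $F$ consists of $N$ consecutive pieces. Piece $j$ lasts at least $1/5$, stays within $\eta$ of $\bar e_j$, and ends on the top face of the box at the head of $e_j$.*

*(c) The height tends to $+\infty$ along every $\delta_0$-trajectory of $F$.*

*Proof.* See Appendix D. ∎

Property (c) says that perturbed trajectories cannot stall where paths branch. It is what allows the base set to be a single ball.

### C. The Trade-off

**Theorem 3.** *For every $n\ge3$ there is $c>0$ such that, whenever $1\le T\le c\varepsilon^{-n}$,*
$$N_{\rm ball}(\varepsilon,T)\asymp\varepsilon^{-n}T^{-1/n},\qquad N_{\rm inv}(\varepsilon,T)\ge c\,\varepsilon^{-n}.$$
*If $n\ge4$, then in the same range*
$$N_{\rm bit}(\varepsilon,T)\asymp\varepsilon^{-n}T^{-1/n}.$$
*The lower bounds hold for smooth fields with $\mathcal C_{\rm S}=B(0,1)$ and $S_0=B(\mathbf e_n/4,1/8)$.*

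*Proof.* See Appendix E. ∎

At the top of this range, order $\varepsilon^{1-n}$ balls are still needed. By Theorem 1, lengthening the horizon by a further constant factor removes the need for memory altogether.

## VI. Planar Systems

The restriction to $n\ge3$ cannot be relaxed to $n\ge2$, because planar trajectories cannot cross.

**Proposition 1.** *For $n=2$, $N_{\rm ball}(\varepsilon,T)\le C\varepsilon^{-2}T^{-1}\log(2/\varepsilon)$.*

*Proof.* We use a standard net argument [18]. Let $\nu\le C\varepsilon^{-2}$ be the number of good nodes. By Lemma 1 and the proof of Lemma 2, a rollout from $\mathcal K_\varepsilon$ that misses $S_0$ meets at least $T$ distinct discs $B(\xi,r)$ with good centers. We may thus assume $T\le\nu$. Color the nodes by their indices modulo $3$. Discs of one color are disjoint, and each such rollout meets at least $T/9$ discs of some color.

Suppose that, for each pair among five discs of one color, some rollout meets that pair and none of the other three. Take a minimal subarc joining each pair. Two subarcs with a common interior point would coincide, by uniqueness of solutions. Contracting the discs would therefore give a planar drawing of $K_5$, which is impossible.

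Hence the sets of discs of one color met by rollouts form a class of VC dimension at most $4$. By Sauer's lemma [19], the class has at most $(\nu+1)^4$ members. Draw $j$ good nodes independently and uniformly. They miss some member of size at least $T/9$ with probability at most $9(\nu+1)^4\exp(-jT/(9\nu))$. This is below $1$ for some $j\le C\nu T^{-1}\log(2\nu)$. ∎

## VII. Conclusion

For Lipschitz backup dynamics and $1\le T\le c\varepsilon^{-n}$, the worst-case memory needed to certify all $\varepsilon$-recoverable states has order $\varepsilon^{-n}T^{-1/n}$. This holds for balls when $n\ge3$, and for arbitrary encodings with one rollout when $n\ge4$. An online rule attains the bound.

The hard systems move at speed $O(\varepsilon)$ and vary on the scale $\varepsilon$, so systems with more structure may need far less memory. We have not determined the number of bits for $n=3$. Our lower bounds also do not cover certifiers that may err with small probability or that simulate additional trajectories.

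## Appendix

### A. Proof of Lemma 1

Suppose $x\in\mathcal K_\varepsilon$, $|\xi_0-x|\le r$, and $\xi_0$ is not good. A node that is not good is nonterminal, and it either is not clear or has a successor that is not good. Hence there is a path $\xi_0,\xi_1,\dots$ of such nodes that is infinite or ends at a node that is not clear.

Concatenate their steps into a right-continuous curve $z$, with the step of $\xi_j$ starting at $t_j$. Let $d_j$ be the jump at $t_j$, where $t_0=0$ and $d_0=\xi_0-x$. Then $|d_j|\le4r$. A step shorter than $1$ is followed by the step of a wall node, so $t_{j+2}\ge t_j+1$. The curve
$$y(t)=z(t)-\sum_{j:\ t-1<t_j\le t}(1-t+t_j)\,d_j$$
is continuous and starts at $x$, and the sum has at most two terms. Thus $|y-z|\le8r$ and $|\dot y-f_{\rm b}(y)|\le16r<\varepsilon$. If the path is finite, continue $y$ by the backup flow.

Take $t^*$ from Definition 3. Since $\varepsilon=24r$, we have $B(z(t),16r)\subseteq\mathcal C_{\rm S}$ for $t\le t^*$. If $z$ ends before $t^*$, the last node is clear, a contradiction.

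Otherwise $t^*$ falls in the step of some $\xi_j$, and $B(z(t^*),16r)\subseteq S_0$. As $S_0$ is forward invariant and $5\exp(1)<16$, the $5r$-neighborhood of the rest of this step lies in $S_0$. So $\xi_j$ is clear and its successors are terminal. Then $\xi_j$ is good, again a contradiction. ∎

### B. Proof of Theorem 2

Write $m=m_{\mathcal A}$ and $H=H_{\mathcal A}$. The input $\mathbf k_{\rm b}(x)$ is always feasible. Where $m>0$, it satisfies the barrier constraints strictly, uniformly over their compact index set. The feasible set is therefore continuous in $x$ there. As in [4], Berge's theorem and strict convexity make the minimizer continuous on $\{m>0\}$, and Peano's theorem gives local solutions.

By the proof of Lemma 2, the forward orbit of $\mathcal R_{\mathcal A}$ lies in a compact subset of $\operatorname{int}\mathcal C_{\rm S}$. Choose $m_0\in(0,\min\{\varepsilon_0,3r/4\})$ such that $h_i\ge m_0$ on this orbit and $b_0\ge m_0$ within $r/2$ of every terminal node. We claim that
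$$m(\varphi_{\rm b}(s,y))\ge\exp(-\lambda_0s)\min\{m(y),m_0\}\qquad\text{if } m(y)>0,\ 0\le s\le1.\tag{4}$$

For the functions $h_i$, times up to $T$ are covered by $m(y)$, and later states lie in the forward orbit of $\mathcal R_{\mathcal A}$. For $H$, take a maximizing pair $(a,\tau)$ at $y$.

- If $\tau\ge s$, the maximizing point remains on the rollout.
- If $\tau<s$ and $a$ is the base set, (2) gives the bound.
- Otherwise, Lemma 2 gives $t\in[1,T]$ such that some $\beta_{a'}$ is at least $m_0$ at $\varphi_{\rm b}(\tau+t,y)$. Here $\tau+t-s\in[0,T]$.

This proves (4).

The function $m$ is locally Lipschitz. Danskin's formula and the constraints (3) at the extremizing indices give $m(x+sv)\ge(1-\alpha s)m(x)-o(s)$ where $m(x)>0$. Along a solution, $x(t+s)=\varphi_{\rm b}(s,x(t)+sv)+o(s)$. By (4), the lower right derivative of $m(x(t))$ is at least $-(\alpha+\lambda_0)m$ whenever $0<m<m_0$. Hence
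$$m(x(t))\ge\min\{m(x(0)),m_0\}\exp(-(\alpha+\lambda_0)t).$$
On bounded intervals, solutions stay in compact subsets of $\{m>0\}$, so they extend for all time. The family changes finitely often by Theorem 1(i), and no change decreases $m$. Applying the argument between changes completes the proof. ∎

### C. Proof of Lemma 3

Consider a block in $\mathbb Z^d$ whose lines of direction $i<d$ are oriented by $(-1)^{v_{i+1}}$ and whose lines of direction $d$ share one orientation $\sigma\in\{\pm1\}$. We prove the following by induction on $d$.

*For every $\gamma\in(0,1)$ there is $\kappa\in(0,1)$ such that, for all large $K$, if at most $\kappa K^{d-1}$ lines are marked, then some set $G$ of at least $(1-\gamma)K^d$ points has this property: whenever $u,v\in G$ and $\sigma(v_d-u_d)\ge\gamma K$, a directed path on unmarked lines with at least $\kappa K^d$ edges leads from $u$ to $v$.*

For $d=1$, take $\kappa=\gamma$. No line is marked, and $G$ is the whole block.

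To pass from $d$ to $d+1$, let $\nu=\gamma/10$ and $\gamma'=\nu^2/4$. Let $\kappa'$ be the constant for $(d,\gamma')$, and put $\kappa=\kappa'\gamma'$. The block consists of $K$ layers $v_{d+1}=j$, which are $d$-dimensional blocks of alternating orientation. At most $\gamma'K$ layers contain more than $\kappa'K^{d-1}$ marked lines. Set $G_j=\emptyset$ for these, and take $G_j$ from the induction hypothesis for the rest. At most $2\gamma'K^{d+1}$ points $(u,j)$ have $u\notin G_j$.

Call the lines of direction $d+1$ columns. At least $\nu K^d/2$ unmarked columns have their $d$th coordinate less than $\nu K$ from its minimum. By averaging, one of them, $p$, satisfies $p\notin G_j$ for at most $\nu K$ layers. Choose $\tilde p$ in the same way near the maximum. Call layer $j$ *regular* if $p,\tilde p\in G_j$. At most $2\nu K$ layers are not regular.

Let $G$ consist of the points $(u,j)$ with $j$ regular, $u\in G_j$, and $u_d$ at least $2\nu K$ from both extremes. For large $K$, this omits a fraction at most $2\nu+2\gamma'+6\nu\le\gamma$. In a regular layer, one of $p,\tilde p$ is upstream and the other downstream. The induction hypothesis gives unmarked paths

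- from the upstream point to the downstream point, with at least $\kappa'K^d$ edges;
- from each point of $G$ in the layer to the downstream point;
- from the upstream point to each point of $G$ in the layer.

Take two points of $G$, the second at least $\gamma K$ layers beyond the first in the direction of the columns. Strictly between them are at least $3\nu K-1$ disjoint pairs of consecutive regular layers. Go from the first point to the downstream column and follow it. In each pair, one of the two layers is oriented from the current column to the other. Cross there. Omit the last crossing if necessary, so as to arrive in the final layer on its upstream column, and continue to the second point. There are at least $3\nu K-2\ge\nu K$ crossings, hence at least $\kappa K^{d+1}$ edges. This completes the induction.

For the lemma, take $d=n$ and $\gamma=1/4$. The set $G$ meets at least $3K/4$ layers, so it contains a suitable pair. ∎

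### D. Proof of Lemma 4

We define a smooth correction for each horizontal edge and each vertex of $D$, consistently with the translations in $2\mathbb Z^n$. The field $F$ is $\mathbf e_n$ plus the corrections belonging to $D_0$. Their supports are disjoint and there are finitely many up to translation, which gives $\Lambda_0$.

Call the horizontal projection of $Z_w$ the *disc* of $w$. Take $\eta$ below one tenth of every edge length, and so small that the discs of a layer are disjoint and miss its nonincident edges.

*Edges.* For a horizontal edge $e$ with tail $w$, unit direction $d$ and length $L$, write $x=w+sd+y+z\mathbf e_n$ with $y\perp d,\mathbf e_n$. Its *corridor* is the horizontal set
$$\{\eta/4\le s\le L-\eta/4,\ |y|\le3\eta'\}.$$
Choose $\eta'<\eta/3$ so that the corridors of a layer are disjoint and meet only the discs of their own endpoints.

Choose a smooth arc $(s(t),z(t))$ from $(\eta/2,1/10)$ to $(L-\eta/2,-1/10)$, with $|z|<1/5$, such that

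- $\dot s\ge0$, with $\dot s=0$ near both ends and $\dot s>0$ for $s\in[0.3L,0.7L]$;
- $\dot z\le1$, with $\dot z=1$ unless $s\in(0.45L,0.55L)$.

The arc rises, descends in the middle, and rises again. It is embedded and touches the boxes only at its ends. By a partition of unity, extend $\dot s$ and $1-\dot z$ from the arc to smooth functions $A_1,A_2\ge0$ of $(s,z)$ with these properties:

- $A_1$ is supported in $(\eta/4,L-\eta/4)\times(-1/4,1/4)$, away from both boxes, and is positive on $[0.3L,0.7L]\times[-1/5,1/5]$;
- $A_2$ is supported in $(0.4L,0.6L)\times(-1/5,1/5)$.

The edge correction is
$$\omega_1(y)A_1(s,z)\,d-\omega_2(y)A_2(s,z)\,\mathbf e_n,$$
with smooth cutoffs taking values in $[0,1]$. The cutoff $\omega_1$ equals $1$ for $|y|\le2\eta'$ and is supported in $|y|<3\eta'$. The cutoff $\omega_2$ equals $1$ near $0$ and is supported in $|y|<\eta'$.

The arc is now a trajectory from the top face of the tail's box to the bottom face of the head's box. For a vertical edge, the segment between these faces is already such a trajectory. The trajectories of distinct edges have distinct endpoints.

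Around each starting point choose a small cube in the top face, with an orientation-preserving parametrization $\iota_e$ by $[0,1]^{n-1}$. The flow carries it to an embedded cube in the next bottom face, parametrized by $\iota'_e$. Both faces are crossed upward, so $\iota'_e$ also preserves orientation. For small cubes, those in any one face are disjoint and interior to it. The connecting trajectories then stay within $\eta$ of $\bar e$ and meet no other correction.

*Vertices.* At a vertex $w$, choose disjoint closed intervals $I_{\tilde e}\subset[0,1]$ for the outgoing edges $\tilde e$. Choose disjoint closed cubes $J_e\subset[0,1]^{n-2}$ for the incoming edges $e$. For each pair, consider the coordinatewise increasing affine bijection
$$I_{\tilde e}\times[0,1]^{n-2}\longrightarrow[0,1]\times J_e,\tag{5}$$
read in the coordinates $\iota'_e$ on the left and $\iota_{\tilde e}$ on the right. Inside the disc of $w$, these maps have disjoint domains and disjoint images. They extend to slightly larger smooth discs with the same property.

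We use the disc theorem [20, Ch. 8]: in dimension at least two, any two orientation-preserving embeddings of a finite disjoint union of full-dimensional closed discs into an open ball differ by a compactly supported isotopy. As $n-1\ge2$, one isotopy of the disc of $w$ realizes all the maps (5). Use height as its time parameter, keeping it stationary near both faces. Its horizontal velocity is the vertex correction, supported in the interior of $Z_w$.

Property (a) holds by construction. In (5), the first coordinate is mapped from $I_{\tilde e}$ onto $[0,1]$, independently of the others. Choosing this coordinate backward along a path gives a trajectory that follows the path. Crossing a box takes time $1/5$, which proves (b).

*Perturbed trajectories.* Define the *dip* of a horizontal edge of $D_0$ by $0.4L\le s\le0.6L$, $|y|\le\eta'$ and $|z|\le1/5$. Outside the interiors of the dips, $F_n=1$, so a $\delta_0$-trajectory rises at rate at least $0.9$. In particular, it crosses each band of heights $[j+1/5,j+4/5]$ only upward.

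Suppose its height does not tend to infinity. Then it eventually stays within $1/5$ of one integer $j$. From then on it visits a dip of that layer in every time interval of length $1/2$.

Suppose it is in the dip of $e$. While $0.3L\le s\le0.7L$ and $|y|\le2\eta'$, we have $|\dot y|\le\delta_0$, and $\dot s$ is bounded below by a positive constant if $\delta_0$ is small. This region contains no other dip, so the repeated visits give $|y|\le\eta'+\delta_0/2<2\eta'$. The trajectory therefore reaches $s=0.7L$ inside the corridor.

Let $\mathcal P$ be the union of the following horizontal sets:

- the part $s\ge0.7L$ of this corridor;
- the discs of the head of $e$ and of the vertices reachable from it in this layer of $D_0$;
- the corridors of the edges of $D_0$ leaving those vertices.

An unperturbed trajectory cannot leave $\mathcal P$ horizontally while its height is within $1/2$ of $j$. Indeed, vertex corrections preserve discs. Edge corrections move points forward within their corridors, and inside the disc of the head this decreases the distance to the center.

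By Grönwall's inequality, over the next half unit of time the perturbed trajectory stays within $\delta_0\exp(\Lambda_0)$ of the unperturbed one from the same point. By periodicity, $\mathcal P$ is at a uniformly positive horizontal distance from the dip of every edge of the layer whose corridor it does not contain. For small $\delta_0$, the next dip thus belongs to an edge whose tail is the head of $e$ or is reachable from it. Repeating this argument gives an infinite walk in the finite acyclic graph $D_0$. The contradiction proves (c). ∎

### E. Proof of Theorem 3

The upper bounds follow from Theorem 1, since $\varepsilon^{1-n}\le\varepsilon^{-n}T^{-1/n}$ for $T\le\varepsilon^{-n}$. For $N_{\rm bit}$, encode the family of all good nonterminal wall nodes and accept its operating set.

**Step 1: Backup systems from layered graphs.** The construction below uses constants $\delta\in(0,1)$ and $\Lambda\ge1$ that depend only on $n$. Set
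$$\Delta=\frac{2\Lambda\varepsilon}{\delta},\qquad K=\max\big\{K_0,\,20n,\,\lceil(5T/c_1)^{1/n}\rceil\big\},\qquad M=K\Big\lfloor\frac1{100n\Delta K}\Big\rfloor.$$
If $1\le T\le c\varepsilon^{-n}$ with $c$ small, then
$$K\asymp T^{1/n},\qquad M\ge K,\qquad M\asymp\varepsilon^{-1}.\tag{6}$$
Partition $\{0,\dots,M-1\}^n$ into $(M/K)^n$ blocks of side $K$.

Let $D$ be a layered graph with horizontal projection $\Gamma$. Let $D_0\subset[-1/2,M]^n$ be a finite subgraph, and let $F$ be its field from Lemma 4. Both $D$ and $\eta$ will depend only on $n$. Write $\Gamma_t$ for the $t$-neighborhood of $\Gamma$.

Choose smooth periodic cutoffs $\chi_1,\chi_2$ of $x'$. The first equals $1$ on $\Gamma_{4\eta}$ and $0$ outside $\Gamma_{5\eta}$. The second equals $1$ on $\Gamma_{5\eta}$ and $0$ outside $\Gamma_{6\eta}$. Choose $\kappa>0$ with $\kappa|\nabla\chi_1|\le\delta_0/2$. For $x_n\le2M+2$, define
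$$F^*=\chi_2\,(F+\kappa\nabla\chi_1)+(1-\chi_2)F_{\rm out}.\tag{7}$$
The smooth field $F_{\rm out}$ is specified later. It has $C^1$ norm at most $C$ and equals $\mathbf e_n$ for $x_n\ge2M+2$. For $x_n\ge2M+3$, define
$$F^*(x)=\frac{o-x}{\sqrt{1+|o-x|^2}},\qquad o=\frac{\mathbf e_n}{4\Delta}.\tag{8}$$
In between, take a convex combination of (7) and (8) with a smooth weight depending on height.

We claim that, for some $\delta\le\eta$ depending only on $n$, *every $\delta$-trajectory of $F^*$ starting within $\eta$ of a thickened edge of $D_0$ reaches $B(o,1)$ without leaving $B(0,0.6/\Delta)$.*

By Sard's theorem, $\chi_1$ has a regular value $\lambda\in(0,1)$. On its level set, $F=\mathbf e_n$ and $\chi_2=1$. Below height $2M+2$, a $\delta$-trajectory there satisfies
$$\dot\chi_1\ge\kappa|\nabla\chi_1|^2-\delta|\nabla\chi_1|.$$
By periodicity, this is positive near the level set for small $\delta\le\delta_0/2$. The trajectory thus stays in $\{\chi_1\ge\lambda\}$, where it is a $\delta_0$-trajectory of $F$. By Lemma 4(c), it reaches height $2M+2$.

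Its height never falls below $-1$. When $x'\notin[-1,M+1]^{n-1}$, its horizontal speed is at most $0.1$ and its vertical speed is at least $0.9$. Hence $|x'|\le2nM$ until it reaches height $2M+2$.

In the interpolation band, $F^*_n\ge0.8$ for $|x'|\le3nM$, because $\Delta M\le1/(100n)$. The trajectory crosses the band within two time units and within this horizontal range. It arrives within $0.26/\Delta$ of $o$. Under (8), its distance to $o$ decreases at rate at least $1/2$ until it is at most $1$. It cannot reenter the band, since any point of the upper boundary that is closer to $o$ has $F^*_n\ge0.8$. This proves the claim.

Now let $\Psi$ be a smooth diffeomorphism with
$$|\Psi(x)-x|\le1,\qquad\|D\Psi-I\|\le\tfrac12,\qquad\|D^2\Psi\|\le C.\tag{9}$$
The field $F_\Psi=(D\Psi)^{-1}F^*\circ\Psi$ has a Lipschitz constant $\Lambda\ge1$ depending only on $n$. Set
$$f_{\rm b}(x)=(\Delta/\Lambda)\,F_\Psi(x/\Delta).\tag{10}$$
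This field is 1-Lipschitz and points toward $\mathbf e_n/4$ near $S_0$. With the two balls in the theorem it forms a backup system, obtained from (1) by taking $f=f_{\rm b}$ and $\mathbf k_{\rm b}=0$.

If $y$ is an $\varepsilon$-trajectory of $f_{\rm b}$, then $t\mapsto\Psi(y(\Lambda t)/\Delta)$ is a $\delta$-trajectory of $F^*$. Since $\varepsilon\le\Delta\le0.01$, the claim gives
$$\Delta\Psi^{-1}(x)\in\mathcal K_\varepsilon\quad\text{for all $x$ within $\eta$ of a thickened edge of }D_0.\tag{11}$$
From here on we use the coordinates and time of $F_\Psi$. A rollout then lasts $T/\Lambda\le T$, and the radius $\varepsilon$ becomes $\varepsilon/\Delta\le\eta$.

**Step 2: Stored balls.** Let $D$ be the one-way grid, let $D_0$ be its restriction to $\{0,\dots,M-1\}^n$, and let $\Psi$ be the identity. Take $\eta<1/12$. Let $F_{\rm out}$ be vertical and equal to $-\mathbf e_n$ for $x_n\le2M$.

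A point of height at most $2M$ whose horizontal coordinates lie in $\mathbb Z+1/2$ is at horizontal distance at least $1/2$ from $\Gamma$. It descends forever and leaves the safe set. Any ball of radius at least $\sqrt n$ that meets $\{x_n\le M\}$ contains such a point. Consequently, each ball of a sufficient set comes within $\eta$ of at most $C$ thickened edges of $D_0$.

Mark the lines containing these edges. If there are at most $c_1M^n/(CK)$ balls, some block has at most $c_1K^{n-1}$ marked lines. Lemma 3 gives an unmarked path with at least $c_1K^n\ge5T$ edges. The trajectory from Lemma 4(b) avoids all the balls and the base set for time $T$. Its initial state is recoverable by (11), which contradicts sufficiency. By (6),
$$N_{\rm ball}\ge cM^n/K\ge c\,\varepsilon^{-n}T^{-1/n}.$$

If the sufficient set is forward invariant, apply Lemma 3 to the whole cube of side $M$, with no marks. The resulting trajectory follows at least $c_1M^n$ distinct edges. It enters the terminal set within its first $\lceil5T\rceil$ pieces and then remains there. The balls thus come within $\eta$ of at least $c_1M^n-6T$ thickened edges. For $T\le c\varepsilon^{-n}$ with $c$ small, this gives $N_{\rm inv}\ge c\varepsilon^{-n}$.

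**Step 3: Separating the lines.** Let $n\ge4$. We will place a copy of the flow that leads out of the safe set next to the original. An unknown displacement on each line will hide which copy a rollout follows. For this purpose the lines must be disjoint.

Fix distinct horizontal vectors $p_1,\dots,p_n$ of norm less than $1/10$. Let $D$ have vertices $(v,i)$ at $v+p_i$, for $v\in\mathbb Z^n$, and edges
$$(v,i)\to(v+\sigma_j(v)\mathbf e_j,\,j)\ \ (j<n),\qquad(v,i)\to(v,n)\ \ (i<n),\qquad(v,n)\to(v+\mathbf e_n,n).$$
A cycle would project to a closed walk of the one-way grid. It could therefore use only edges of the second type, which is impossible.

Draw each horizontal edge as two segments, with a new vertex near its midpoint. Choose the new vertices periodically, one translation class at a time. The choices that create an unwanted intersection lie in countably many planes of dimension at most two, and these can be avoided because $n-1\ge3$. Translates of a single edge are disjoint because its diameter is below $2$. Hence $D$ is a layered graph.

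Let $D_0$ contain the edges between vertices with $v\in\{0,\dots,M-1\}^n$, together with the vertical edges leading from them to height $M$. Label each $(v,i)$ in this cube by the line of direction $i$ through $v$ in its block. Give each subdividing vertex the label of the head of its edge.

A grid path on unmarked lines lifts to a path of $D_0$, at least as long, all of whose labels are unmarked. To lift it, start at $(v,j)$ with $j$ the first direction, use an edge of the first type for each horizontal move, and pass to $(v,n)$ before each vertical move.

Choose smooth functions $\psi_w\ge0$, consistent with the period translations and supported in $B(w,3)$, with $\sum_w\psi_w\le1$. We require, for some $\eta_0\in(0,1)$, that within $\eta_0$ of each thickened edge the two endpoint functions sum to $1$ and all others vanish. To obtain them, set $\psi_w=1$ near $w+[-\frac14,\frac14]\mathbf e_n$, interpolate along the middle third of each edge, and cut off outside a small neighborhood. This is consistent because thickened edges meet only over their common vertices.

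**Step 4: A family of systems.** Let $J=nM^n/K$ be the total number of lines, and let $q=\lceil2n/c_1\rceil$. For $\mu\in\{0,\dots,q-1\}^J$ and a horizontal vector $\zeta$, set
$$\theta_\mu=\sum_{w\text{ labeled}}\mu_{\operatorname{label}(w)}\psi_w,\qquad\Psi_\mu(x)=x-\theta_\mu(x)\zeta.$$
For small $\zeta$, depending only on $n$, we have $q|\zeta|\le\eta_0/2$ and every $\Psi_\mu$ is a diffeomorphism satisfying (9).

Let $\Gamma^+$ be the union of $\Gamma$ and the lines parallel to $\mathbf e_1$ through the projected vertices. The set $\Gamma-\Gamma^+$ is a countable union of sets of dimension at most two. We can therefore choose $\zeta$ with $(\Gamma^++\zeta)\cap\Gamma=\emptyset$. Both sets are closed and periodic, so their distance is positive. Choose $\eta<\eta_0/4$ small enough for Lemma 4 and below one tenth of this distance.

In (7), take
$$F_{\rm out}(x)=F(x-\zeta)+\varsigma(x_n)(\mathbf e_1-\mathbf e_n),$$
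where $\varsigma:\mathbb R\to[0,1]$ is a smooth bump supported in $(2M,2M+2)$ with $\varsigma(2M+1)=1$. Then
$$F^*(y+\zeta)=F(y)=F^*(y)\qquad\text{if }y'\in\Gamma_{3\eta},\ y_n\le2M.\tag{12}$$
Each $\mu$ defines a backup system through (10) with $\Psi=\Psi_\mu$.

**Step 5: Two systems with the same word.** Suppose a certifier uses $b\le(c_1/n)^2J/8$ bits. Some word is shared by a set $E$ containing a fraction at least $2^{-b}$ of the parameters $\mu$.

Let $U$ be a uniformly random parameter, and let $Y$ be its Hamming distance to $E$. Changing one coordinate of $U$ changes $Y$ by at most $1$. The bounded differences inequality [21] gives
$$\Pr(Y\le\mathbb EY-t)\le\exp(-2t^2/J).$$
Taking $t=\mathbb EY$ and using $\Pr(Y=0)\ge2^{-b}$ yields $\mathbb EY\le\sqrt{Jb/2}$. The same bound holds for $U+(1,\dots,1)$ modulo $q$. The expected number of coordinates of $U$ equal to $q-1$ is $J/q$.

Choose $U$ for which the sum of these three quantities is at most its mean. Let $\mu'\in E$ be nearest to $U$, and let $\mu\in E$ be nearest to its translate. Then $\mu_\ell=\mu'_\ell+1$, as integers, on all but
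$$\sqrt{2Jb}+J/q\le(c_1/n)J$$
lines $\ell$. Mark the exceptional lines. Some block has at most $c_1K^{n-1}$ marks. Lemma 3 and Step 3 give a path in $D_0$ with at least $5T$ edges and only unmarked labels. Extend it to a vertex of type $(v,n)$ and then upward to height $M$.

Let $y(t)$ be the trajectory of $F$ given by Lemma 4(b). After its last box, it rises vertically by Lemma 4(a). By (12), both $y$ and $y+\zeta$ are trajectories of $F^*$ up to height $2M$. Put $x(t)=\Psi_\mu^{-1}(y(t))$.

For $t\le T$, the ball $B(x(t),\eta)$ lies within $q|\zeta|+2\eta<\eta_0$ of a thickened edge with unmarked endpoint labels. On a neighborhood of this ball, $\theta_\mu=\theta_{\mu'}+1$, and hence
$$\Psi_{\mu'}=\Psi_\mu+\zeta.$$
Moreover, $\Psi_\mu$ maps the ball into $B(y(t),2\eta)$, where (12) applies. The two fields therefore coincide on the ball. At the state $x(0)$, the certifier sees the same word, the same rollout, and the same field around the rollout in both systems.

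For $\mu$, this state is recoverable by (11) and must be accepted. For $\mu'$, its trajectory is the image under $\Psi_{\mu'}^{-1}$ of the trajectory of $F^*$ from $y(0)+\zeta$. The latter reaches height $2M$ within horizontal distance $\eta$ of a line of $\Gamma^++\zeta$ parallel to $\mathbf e_1$. Near this line $\chi_2=0$, so its subsequent velocity is $\varsigma\mathbf e_1+(1-\varsigma)\mathbf e_n$. Its height converges to a level where $\varsigma=1$, and its first coordinate tends to infinity. The trajectory leaves the safe set, so the state must be rejected.

This contradiction and (6) give $N_{\rm bit}\ge cJ\ge c\,\varepsilon^{-n}T^{-1/n}$. ∎
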